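\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\data}{Y^{(n)}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\LA}{\widetilde{\pi}_{\mathrm{LA}}}
\newcommand{\pfend}{\hfill$\square$}
\DeclareMathOperator{\dv}{div}

\title{On the Tightness of the Laplace Approximation\\ in Every Parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-30pt}

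\begin{abstract}
The $O_p(n^{-1})$ bound on the relative error of the Laplace approximation has been shown to be tight in three examples with prescribed parameterizations. We prove that it is tight in every parameterization and for every prior whenever the log-likelihoods of a $k$-parameter model span, locally and modulo constants, more than $k(k+3)/2$ dimensions. This threshold is sharp. In contrast, every exponential family, including the three examples, has a parameterization with error $O(n^{-2})$. For analytic one-parameter models we obtain a complete classification.
\end{abstract}

\section{Introduction}

\subsection{Error Rates in Statistical Problems}

Posterior normalizing constants and marginal likelihoods can rarely be computed exactly, and Laplace's method replaces them by a formula that needs only a mode and a Hessian \citep{TK86}. For a regular model and a sample of size $n$, its relative error is $O_p(n^{-1})$ \citep{KTK90,BST24}. \citet{BTS22} asked whether a faster rate holds for some interesting class of models. They proved matching almost sure lower bounds for coin flips with a uniform prior, for the multinomial model with a uniform prior, and for a Poisson model with a Gamma random effect.

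Lower bounds for deterministic integrands are due to \citet{IM14}. Much of the recent work concerns growing parameter dimension, a regime first studied by \citet{SM95}. It includes expansions to every order \citep{K24,KK26} and lower bounds on the total variation error \citep{K23}. All of these results treat the coordinates on the parameter space as given.

\subsection{Laplace's Method under Reparameterization}

A change of coordinates preserves the integral but alters its Laplace approximation. A lower bound in one parameterization therefore leaves open whether the error is forced by the model. \citet[Remark~3.5]{BTS22} address this point by noting that their coin flip bound holds for both the probability and the log-odds.

The practical value of reparameterization is well documented \citep{AS90,KS94,M98,HH21}. That literature proposes transformations and diagnostics, but does not establish a faster rate for the normalizing constant. Faster rates have instead been obtained by cancellation in ratios of integrals \citep{TK86} or by modifying the formula \citep{RSV16}. To our knowledge, the best rate attainable by a choice of coordinates alone has not been determined.

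\subsection{Contribution: Lower Bounds in Every Parameterization}

We show that this rate is governed by the \emph{rank} of the model, which is the dimension of the space spanned by its log-likelihood functions modulo constants. A $k$-parameter exponential family has rank $k+1$, the least possible value. The Cauchy location model has infinite rank.

If the rank exceeds $k(k+3)/2$ on every ball, then $n^{-1}$ is tight for every parameterization and every prior, with a constant that depends on neither (Theorem~\ref{thm:main}). The threshold cannot be lowered. For well-specified data, we identify the best constant over all parameterizations in terms of a principal eigenvalue (Theorem~\ref{thm:eigen}). It equals $3k/8$ for the Cauchy location model. We also extend the known examples, in their usual coordinates, to all exponential families on finite sample spaces (Theorem~\ref{thm:finite}).

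If the rank is $k+1$, then a single parameterization, chosen without reference to the prior, the sample size or the data, gives error $O(n^{-2})$ (Theorem~\ref{thm:fast}). Thus the exponential families form a class with a faster rate, and each of the three lower bounds of \citet{BTS22} disappears after an explicit change of variables. For their coin flip model, the rate that is tight over all parameterizations is $n^{-2}$ (Theorem~\ref{thm:coin}).

When $k=1$, the two cases exhaust the analytic models. When $k\geq2$, we do not classify the models with rank between $k+2$ and $k(k+3)/2$. The dimension $k$ is fixed throughout.

\section{Existing Result: Stochastic Expansion}

\subsection{Reparameterized Laplace Approximation}

Let $\Theta\subseteq\R^k$ be open and convex. For $\theta\in\Theta$, let $P_\theta$ have a positive density $\pi(y\mid\theta)$ with respect to a $\sigma$-finite measure $\mu$, and suppose that $f_y(\theta)=-\log\pi(y\mid\theta)$ is smooth (infinitely differentiable) in $\theta$. A \emph{prior} is a smooth positive probability density $\pi(\theta)$ on $\Theta$. The data $\data=(Y_1,\dots,Y_n)$ are i.i.d.\ from a distribution $P\ll\mu$, which need not belong to the model. The quantity to be approximated is
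\[
\pi(\data)=\int_\Theta\pi(\theta,\data)\,\dee\theta,\qquad
\pi(\theta,\data)=\pi(\theta)e^{-nh_n(\theta)},\qquad h_n=\frac1n\sum_{i=1}^nf_{Y_i}.
\]
Marginal likelihoods are included by reading $\theta$ as the random effect.

We call $P$ \emph{regular with centre $\theta^*$} if it satisfies the moment, curvature and separation conditions of Appendix~\ref{app:reg}, which also contains our standing assumption on the model. The centre is then the unique minimizer of $h_P(\theta)=\E_P\{f_Y(\theta)-f_Y(\theta^*)\}$. We abbreviate $h_{P_\theta}$ to $h_\theta$.

A \emph{parameterization} is a smooth diffeomorphism $\phi$ of $\Theta$ onto an open subset of $\R^k$. Write $J_\phi=|\det\partial\phi|$. In the coordinates $\phi$ the integrand becomes $\pi(\theta,\data)/J_\phi(\theta)$. If $\widehat\theta_n$ is its mode, then the Laplace approximation in these coordinates and its signed relative error are
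\begin{equation}\label{eq:LA}
\LA^\phi(\data)=(2\pi)^{k/2}\,\Big|-\partial_\theta^2\log\frac{\pi(\theta,\data)}{J_\phi(\theta)}\Big|_{\theta=\widehat\theta_n}^{-1/2}\,\pi(\widehat\theta_n,\data),
\qquad
R_n^\phi=\frac{\pi(\data)}{\LA^\phi(\data)}-1.
\end{equation}
Here the Jacobian factors from the density and from the Hessian determinant have cancelled. Since $J_\phi$ is unrestricted near the boundary of $\Theta$, we take $\widehat\theta_n$ to be the local maximizer nearest to the maximum likelihood estimate $\bar\theta_n$. It agrees for large $n$ with the global mode whenever the latter is consistent. Consistency is among the assumptions of \citet{BTS22}, and it holds if $\pi(\theta)/J_\phi(\theta)$ is bounded.

\subsection{The Leading Error Term}

Let $h$ have a nondegenerate minimum at $x$. Denote its second, third and fourth derivatives there by $H$, $C$ and $Q$, and the entries of $H^{-1}$ by $H^{ij}$. With summation over repeated indices, define the contractions of \citet{McC87},
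\[
\rho_{13}^2=H^{ij}H^{lm}H^{rs}C_{ijl}C_{mrs},\qquad
\rho_{23}^2=H^{im}H^{jr}H^{ls}C_{ijl}C_{mrs},\qquad
\rho_4=H^{ij}H^{lm}Q_{ijlm}.
\]
For a smooth function $u$, evaluated along with its derivatives at $x$, let
\begin{equation}\label{eq:L}
c(h)=\frac{\rho_{13}^2}{8}+\frac{\rho_{23}^2}{12}-\frac{\rho_4}{8},\qquad
L_hu=\tfrac12H^{ij}\partial_{ij}u-\tfrac12H^{ij}H^{lm}C_{ijl}\,\partial_mu+c(h)\,u.
\end{equation}
The next statement is a form of the classical expansion \citep{TK86,KTK90}. Appendix~\ref{app:exp} derives it under our conditions.

\begin{proposition}\label{prop:exp}
For every regular $P$, every prior and every parameterization $\phi$, almost surely
\[
R_n^\phi=\frac1n\,\frac{L_{h_n}J_\phi}{J_\phi(\bar\theta_n)}+O(n^{-2})
\qquad\text{and}\qquad
nR_n^\phi\longrightarrow c_\phi(P):=\frac{L_{h_P}J_\phi}{J_\phi(\theta^*)}.
\]
\end{proposition}

The expansion gives a lower bound only where $c_\phi(P)\neq0$. Since $J_\phi$ can be any smooth positive function, the question is whether it can be chosen to make $c_\phi$ vanish identically.

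\section{Stochastic Lower Bounds}

\subsection{General Models: Rank Above $k(k+3)/2$}

The \emph{rank} of the model on an open set $U\subseteq\Theta$ is the least $r\leq\infty$ for which there is a representation
\[
f_y(\theta)=t_0(y)+\sum_{j=1}^rt_j(y)\eta_j(\theta)\qquad\text{for all }\theta\in U,\text{ for }\mu\text{-almost every }y.
\]
This is a variant of the rank used by \citet{D51} to study sufficiency. If each $f_y$ is real-analytic, the rank does not depend on $U$.

\begin{theorem}\label{thm:main}
Suppose that the rank exceeds $k(k+3)/2$ on every ball in $\Theta$. Then there is a dense open set $\Theta_0\subseteq\Theta$ with the following property. Let $P$ be regular, with positive $\mu$-density and centre $\theta^*\in\Theta_0$ (for example $P=P_{\theta^*}$), and let $0<\varepsilon<1/2$. There are $\kappa>0$ and a function $g$ with $|g|\leq\varepsilon$ such that the distributions
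\[
\dee P^t\propto(1+tg)\,\dee P,\qquad -1\leq t\leq1,
\]
are regular with centre $\theta^*$, and for \textbf{every} parameterization $\phi$ and \textbf{every} prior:
\begin{enumerate}
\item[(a)] for all but at most two values of $t$, $nR_n^\phi$ converges $P^t$-a.s.\ to a nonzero constant;
\item[(b)] for at least one $t\in\{-1,0,1\}$, $P^t$-a.s.\ for all large $n$,
\[
\Big|\frac{\pi(\data)}{\LA^\phi(\data)}-1\Big|\geq\frac{\kappa}{n}.
\]
\end{enumerate}
\end{theorem}

The distributions $P^t$ and the constant $\kappa$ are fixed before $\phi$ is chosen, so even a parameterization tailored to them cannot avoid the bound. The proof, in Appendix~\ref{app:lower}, perturbs the third derivatives of $h_P$ while holding the first two fixed up to scale. A change of coordinates can offset the linear effect of this perturbation on the error, but not the quadratic effect.

\begin{remark}[Sharpness]
Gaussian linear regression, $Y\mid X\sim N(X^\top\theta,1)$ with $X$ uniform on a ball, has rank exactly $k(k+3)/2$. Its $h_n$ is quadratic, so Proposition~\ref{prop:exp} gives error $O(n^{-2})$ in the coordinates $\theta$ for every prior and every regular $P$. Hence the threshold cannot be lowered for any $k$.
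\end{remark}

In regression models the perturbation can be placed on the covariates alone, and then no misspecification of the response is involved.

\begin{corollary}\label{cor:glm}
Consider logistic regression or log-linear Poisson regression with true coefficient $\theta^*\neq0$, and with covariates supported on a ball in $\R^k$ where they have a positive density. Then the conclusions of Theorem~\ref{thm:main} hold for $P=P_{\theta^*}$ with $g$ a function of the covariates only.
\end{corollary}

\subsection{Well-Specified Models: The Best Constant}

Now restrict attention to $P=P_\theta$. The formula $\cL u(\theta)=L_{h_\theta}u$ defines a second-order elliptic operator on $\Theta$, and $c_\phi(P_\theta)=\cL J_\phi(\theta)/J_\phi(\theta)$. Let $D$ be a bounded connected open set with smooth boundary and closure in $\Theta$. Its principal Dirichlet eigenvalue $\Lambda_D$ is the unique number for which $\cL v=\Lambda_Dv$ has a solution that is positive in $D$ and zero on $\partial D$. Put $\Lambda=\sup_D\Lambda_D\in(-\infty,\infty]$.

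\begin{theorem}\label{thm:eigen}
For every prior, with the limit taken $P_{\theta^*}$-a.s.,
\[
\min_\phi\ \sup_{\theta^*\in\Theta}\ \lim_{n\to\infty}n|R_n^\phi|=\max\{\Lambda,0\}.
\]
\end{theorem}

This follows from Proposition~\ref{prop:exp} and the standard theory of positive solutions of elliptic equations. \citet{Kom06} makes a related use of that theory to choose priors for prediction.

\begin{corollary}\label{cor:cauchy}
Let the $k$ coordinates of $Y-\theta$ be independent standard Cauchy variables, with $\Theta=\R^k$. For every parameterization and every prior, each closed cube of side $\ell$ contains a point $\theta^*$ with
\[
\lim_{n\to\infty}nR_n^\phi\geq k\Big(\frac38-\frac{\pi^2}{\ell^2}\Big)\qquad P_{\theta^*}\text{-a.s.}
\]
The minimum in Theorem~\ref{thm:eigen} is $3k/8$, and the identity map attains it.
\end{corollary}

\subsection{Finite Sample Spaces: The Usual Parameterizations}

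By an \emph{exponential family} we mean a minimal family $\pi(y\mid\theta)=\exp\{\theta^\top T(y)-\psi(\theta)\}$ with $\Theta$ inside its natural parameter space. Its canonical and mean parameterizations have $J_\phi=|\partial^2\psi|^s$ with $s=0$ and $s=1$, and a variance-stabilizing parameterization has $s=1/2$. Let
\[
a_\pm=\frac12\pm\frac1{\sqrt{12}}
\]
be the roots of the Bernoulli polynomial $B_2(s)=s^2-s+1/6$.

\begin{theorem}\label{thm:finite}
Consider an exponential family on a finite sample space, with $\Theta=\R^k$. Suppose that $J_\phi=|\partial^2\psi|^s$ with $s\notin\{a_-,a_+\}$. Then for Lebesgue-almost every $\theta^*$ and every prior, $nR_n^\phi$ converges $P_{\theta^*}$-a.s.\ to a nonzero constant.
\end{theorem}

This covers log-linear models for contingency tables and Ising models on a fixed graph, as well as the Bernoulli and multinomial models.

\section{Faster Rates and Their Tightness}

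\subsection{Minimal Rank: Exponential Families}

\begin{theorem}\label{thm:fast}
Suppose that the rank on $\Theta$ is $k+1$, as it is for every exponential family. Then $\Lambda\leq0$, and there is a parameterization $\phi$ such that, for every prior and every regular $P$,
\[
\frac{\pi(\data)}{\LA^\phi(\data)}-1=O(n^{-2})\qquad P\text{-a.s.}
\]
\end{theorem}

The Jacobian must solve $\cL J_\phi=0$. Local solutions are easy to find, and the difficulty is to find one that stays positive on all of $\Theta$. Corollary~\ref{cor:cauchy} shows that this can be impossible. For exponential families, Lemma~\ref{lem:squares} removes the obstruction by writing the quadratic form of $-\cL$ as a sum of squares. The theorem also covers some curved families, such as exponential lifetimes censored at a fixed time.

The rank is always at least $k+1$ (Appendix~\ref{app:fastproof}), and $k+1=k(k+3)/2$ when $k=1$. Theorems~\ref{thm:main} and~\ref{thm:fast} therefore give the following.

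\begin{corollary}
Let $k=1$ and let each $f_y$ be real-analytic. Some parameterization has error $o(n^{-1})$ a.s.\ under every regular $P$ if and only if the rank is $2$. In that case $O(n^{-2})$ is attainable.
\end{corollary}

No model improves on $n^{-2}$ for all priors.

\begin{proposition}\label{prop:prior}
Fix any model and any regular $P$. There are two priors such that, for every parameterization $\phi$, the corresponding errors $R^\phi_{n,+}$ and $R^\phi_{n,-}$ satisfy
\[
\liminf_{n\to\infty}n^2\max\{|R^\phi_{n,+}|,|R^\phi_{n,-}|\}\geq k(k+2)\qquad P\text{-a.s.}
\]
\end{proposition}

\subsection{Examples: Coin Flips, Multinomial Counts and Poisson Random Effects}

For the three models of \citet{BTS22}, the parameterization can be written down. Let ${}_2F_1$ denote the Gauss hypergeometric function.

\begin{proposition}\label{prop:examples}
With $a=a_+$, the conclusion of Theorem~\ref{thm:fast} holds for the following choices.
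\begin{enumerate}
\item[(a)] For $\mathrm{Ber}(p)$, take $\phi'(p)=\{p(1-p)\}^{a-1}\,{}_2F_1(a,3a-1;2a;p)$.
\item[(b)] For the multinomial model with cell probabilities $p_1,\dots,p_m$, take any $\phi$ whose Jacobian with respect to the log-odds is
$(p_1\cdots p_m)^a\,{}_2F_1\big((m-1)a,(m+1)a-1;2a;p_1\big)$.
\item[(c)] For $\mathrm{Pois}(\omega\tau)$ with random effect $\omega$ and any fixed $\tau>0$, take $\phi(\omega)=\omega^a$.
\end{enumerate}
In (c), if $\omega\sim\mathrm{Gamma}(1,1)$ and $P=\mathrm{Pois}(\lambda^*)$, then $n^2R_n^\phi\to1/\{72\sqrt3\,(\lambda^*)^2\}$ a.s.
\end{proposition}

With the priors of \citet{BTS22}, $\pi/J_\phi$ is bounded in all three cases, so these statements concern the global mode. The Gamma case of (c) reduces to a known shifted version of Stirling's formula \citep{Mor09}, which is the closest precedent we know for Theorem~\ref{thm:fast}.

Finally, for coin flips the rate $n^{-2}$ cannot be improved even when the parameterization is designed for the uniform prior.

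\begin{theorem}\label{thm:coin}
Consider the model $\mathrm{Ber}(p)$ with $p\sim\mathrm{Unif}(0,1)$. For every parameterization $\phi$, there is a dense open set of $p^*\in(0,1)$ for which
\[
\liminf_{n\to\infty}n^2\,\Big|\frac{\pi(\data)}{\LA^\phi(\data)}-1\Big|>0\qquad\mathrm{Ber}(p^*)\text{-a.s.}
\]
\end{theorem}

\begin{thebibliography}{99}\small
\bibitem[Achcar and Smith(1990)]{AS90} J.~A. Achcar and A.~F.~M. Smith. Aspects of reparametrization in approximate Bayesian inference. In \emph{Bayesian and Likelihood Methods in Statistics and Econometrics}. North-Holland, 1990.
\bibitem[Bilodeau et~al.(2022)]{BTS22} B.~Bilodeau, Y.~Tang, and A.~Stringer. On the tightness of the Laplace approximation for statistical inference. arXiv:2210.09442, 2022.
\bibitem[Bilodeau et~al.(2024)]{BST24} B.~Bilodeau, A.~Stringer, and Y.~Tang. Stochastic convergence rates and applications of adaptive quadrature in Bayesian inference. \emph{Journal of the American Statistical Association}, 119, 2024. arXiv:2102.06801.
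\bibitem[Dynkin(1951)]{D51} E.~B. Dynkin. Necessary and sufficient statistics for a family of probability distributions. \emph{Uspekhi Matematicheskikh Nauk}, 6:68--90, 1951.
\bibitem[Hobbhahn and Hennig(2021)]{HH21} M.~Hobbhahn and P.~Hennig. Laplace matching for fast approximate inference in latent Gaussian models. arXiv:2105.03109, 2021.
\bibitem[H\"ormander(1990)]{H90} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, second edition, 1990.
\bibitem[Inglot and Majerski(2014)]{IM14} T.~Inglot and P.~Majerski. Simple upper and lower bounds for the multivariate Laplace approximation. \emph{Journal of Approximation Theory}, 186:1--11, 2014.
\bibitem[Kass and Slate(1994)]{KS94} R.~E. Kass and E.~H. Slate. Some diagnostics of maximum likelihood and posterior nonnormality. \emph{Annals of Statistics}, 22:668--695, 1994.
\bibitem[Kass et~al.(1990)]{KTK90} R.~E. Kass, L.~Tierney, and J.~B. Kadane. The validity of posterior expansions based on Laplace's method. In \emph{Bayesian and Likelihood Methods in Statistics and Econometrics}, pages 473--488. North-Holland, 1990.
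\bibitem[Katsevich(2023)]{K23} A.~Katsevich. Tight bounds on the Laplace approximation accuracy in high dimensions. arXiv:2305.17604, 2023.
\bibitem[Katsevich(2024)]{K24} A.~Katsevich. The Laplace asymptotic expansion in high dimensions. arXiv:2406.12706, 2024.
\bibitem[Katsevich and Katsevich(2026)]{KK26} A.~Katsevich and A.~Katsevich. High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151, 2026.
\bibitem[Knothe(1957)]{Kn57} H.~Knothe. Contributions to the theory of convex bodies. \emph{Michigan Mathematical Journal}, 4:39--52, 1957.
\bibitem[Komaki(2006)]{Kom06} F.~Komaki. Shrinkage priors for Bayesian prediction. \emph{Annals of Statistics}, 34:808--819, 2006.
\bibitem[MacKay(1998)]{M98} D.~J.~C. MacKay. Choice of basis for Laplace approximation. \emph{Machine Learning}, 33:77--86, 1998.
\bibitem[McCullagh(1987)]{McC87} P.~McCullagh. \emph{Tensor Methods in Statistics}. Chapman and Hall, 1987.
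\bibitem[Mortici(2009)]{Mor09} C.~Mortici. An ultimate extremely accurate formula for approximation of the factorial function. \emph{Archiv der Mathematik}, 93:37--45, 2009.
\bibitem[Olver et~al.(2010)]{NIST} F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.
\bibitem[Pinsky(1995)]{P95} R.~G. Pinsky. \emph{Positive Harmonic Functions and Diffusion}. Cambridge University Press, 1995.
\bibitem[Ruli et~al.(2016)]{RSV16} E.~Ruli, N.~Sartori, and L.~Ventura. Improved Laplace approximation for marginal likelihoods. \emph{Electronic Journal of Statistics}, 10:3986--4009, 2016.
\bibitem[Shun and McCullagh(1995)]{SM95} Z.~Shun and P.~McCullagh. Laplace approximation of high dimensional integrals. \emph{Journal of the Royal Statistical Society, Series B}, 57:749--760, 1995.
\bibitem[Tierney and Kadane(1986)]{TK86} L.~Tierney and J.~B. Kadane. Accurate approximations for posterior moments and marginal densities. \emph{Journal of the American Statistical Association}, 81:82--86, 1986.
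\bibitem[Wald(1949)]{W49} A.~Wald. Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics}, 20:595--601, 1949.
\end{thebibliography}

\appendix

\section{Regularity Conditions}\label{app:reg}

A distribution $P\ll\mu$ is regular with centre $\theta^*$ if Assumptions~\ref{a:mom} to~\ref{a:sep} hold for some closed ball $B\subset\Theta$ centred at $\theta^*$.

\begin{assumption}\label{a:mom}
$\E_P\sup_{\theta\in K}|\partial^\alpha f_Y(\theta)|<\infty$ for each compact $K\subset\Theta$ and each multi-index $\alpha\neq0$.
\end{assumption}

\begin{assumption}\label{a:hess}
$\partial h_P(\theta^*)=0$, and $\partial^2h_P$ is positive definite on $B$.
\end{assumption}

\begin{assumption}\label{a:sep}
Either every $f_y$ is convex, or there are an integer $r$ and a $P^{\otimes r}$-integrable function $W$ with negative mean such that
$\sup_{\theta\in\Theta\setminus B}\sum_{i=1}^r\{f_{y_i}(\theta^*)-f_{y_i}(\theta)\}\leq W(y_1,\dots,y_r)$.
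\end{assumption}

These conditions imply that $h_P(\theta)>0$ for $\theta\neq\theta^*$. Our standing assumption on the model is the following.

\begin{assumption}\label{a:model}
Each $P_\theta$ is regular with centre $\theta$, and $\theta\mapsto\E_{P_\theta}\partial^\alpha f_Y(\theta)$ is smooth for each $\alpha\neq0$. For each $\theta$ and each vector $v\neq0$, the score $v^\top\partial f_y(\theta)$ is not $\mu$-a.e.\ zero.
\end{assumption}

In an exponential family, $f_y$ is convex, $\partial f_y=\partial\psi-T(y)$, and the higher derivatives do not depend on $y$. So Assumption~\ref{a:model} holds, and $P\ll\mu$ is regular whenever $\E_PT\in\partial\psi(\Theta)$. Convexity and bounded covariates give Assumption~\ref{a:model} for our regression models. The Cauchy model is checked in Appendix~\ref{app:cauchy}.

\section{Proofs for the Stochastic Expansion}\label{app:exp}

\subsection{Deterministic Expansion}

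\begin{lemma}[{\citealp[Theorem~7.7.5]{H90}}]\label{lem:laplace}
Let $h$ and $u$ be smooth near a closed ball $B$, with $\partial^2h\succeq\eta I$ on $B$ for some $\eta>0$. Suppose that $\partial h(x)=0$ at a point $x$ of the concentric ball of half the radius. Then, as $n\to\infty$,
\[
\Big(\frac n{2\pi}\Big)^{k/2}|H|^{1/2}\int_Bu\,e^{-n\{h-h(x)\}}=u(x)+\frac{L_hu}{n}+\frac{L_h^{(2)}u}{n^2}+O(n^{-3}).
\]
Here $L_h^{(2)}u$ is a universal polynomial in $H^{-1}$ and the derivatives of $h$ and $u$ at $x$. The implied constant depends only on $B$, $\eta$, and bounds for $u$ and for finitely many derivatives of $u$ and $h$.
\end{lemma}

Write $c^{(2)}(h)=L_h^{(2)}1$. Rescaling $n$, or changing variables in the integral, and then comparing coefficients gives
\begin{equation}\label{eq:cov}
L_{\gamma h}u=\gamma^{-1}L_hu\quad(\gamma>0),\qquad
L_{h\circ\phi^{-1}}v=\frac{L_h\{J_\phi\cdot(v\circ\phi)\}}{J_\phi(x)}.
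\end{equation}
For a fixed smooth $\chi$, the minimizer of $h+\epsilon\chi$ is $x-\epsilon H^{-1}\partial\chi(x)+O(\epsilon^2)$. Hence, with the same uniformity in $h$,
\begin{equation}\label{eq:pert}
c(h+\epsilon\chi)=c(h)+\epsilon\,\dot c(h;\chi)+O(\epsilon^2),\qquad c^{(2)}(h+\epsilon\chi)=c^{(2)}(h)+O(\epsilon).
\end{equation}
By \eqref{eq:L}, $\dot c(h;\chi)$ equals $-\frac18H^{ij}H^{lm}\partial_{ijlm}\chi(x)$ plus a linear combination, with bounded coefficients, of the derivatives of $\chi$ of orders one to three at $x$.

\subsection{Proof of Proposition~\ref{prop:exp}}

All statements below hold almost surely. By Assumption~\ref{a:mom} and the uniform strong law, $h_n-h_n(\theta^*)\to h_P$ uniformly on compact sets, together with all derivatives. We claim that for every $\delta>0$,
\begin{equation}\label{eq:sep}
\liminf_{n\to\infty}\ \inf_{\|\theta-\theta^*\|\geq\delta}\{h_n(\theta)-h_n(\theta^*)\}>0.
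\end{equation}
Within $B$ this follows from Assumption~\ref{a:hess}, and if the $f_y$ are convex it extends along rays to $\Theta$. Otherwise, average the inequality of Assumption~\ref{a:sep} over all $r$-tuples of distinct observations. This bounds $r\{h_n(\theta^*)-h_n(\theta)\}$, for all $\theta\notin B$, by a U-statistic that converges to $\E W<0$. The claim follows, and with it $\bar\theta_n\to\theta^*$.

Let $F_n=\{h_n-n^{-1}\log(\pi/J_\phi)\}\circ\phi^{-1}$, where $\pi$ is the prior. On a small fixed ball around $\phi(\theta^*)$, the functions $F_n$ satisfy the hypotheses of Lemma~\ref{lem:laplace} uniformly for large $n$. Their only critical point there is $\phi(\widehat\theta_n)=\phi(\bar\theta_n)+O(n^{-1})$. The approximation $\LA^\phi(\data)$ is at least a constant times $n^{-k/2}e^{-nh_n(\theta^*)}$. Since the prior is proper, \eqref{eq:sep} makes the integral outside the ball exponentially smaller. Therefore
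\begin{equation}\label{eq:two}
R_n^\phi=\frac{c(F_n)}n+\frac{c^{(2)}(F_n)}{n^2}+O(n^{-3}).
\end{equation}
By \eqref{eq:pert} and \eqref{eq:cov}, $c(F_n)=c(h_n\circ\phi^{-1})+O(n^{-1})=L_{h_n}J_\phi/J_\phi(\bar\theta_n)+O(n^{-1})$, and this converges to $c_\phi(P)$. \pfend

\section{Proofs for the Stochastic Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:main}}

For $j=2,3$, let $S_j(\theta)$ be the span of the functions $y\mapsto\partial^\alpha f_y(\theta)$ with $1\leq|\alpha|\leq j$, modulo $\mu$-null sets.

\emph{Step 1: $S_3(\theta)\neq S_2(\theta)$ on a dense open set.}
Fix any $\theta_0$. The measure $P_{\theta_0}$ is equivalent to $\mu$, and by Assumption~\ref{a:mom} each map $\theta\mapsto\partial^\alpha f_\cdot(\theta)$ is continuous into $L^1(P_{\theta_0})$. So $\dim S_2$ and $\dim S_3$ are bounded, integer-valued and lower semicontinuous. Both are therefore locally constant on a dense open set $\Theta_0$.

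Suppose that $S_3=S_2$ at a point of $\Theta_0$. Then $S_3=S_2$ on a ball $U$ around it. After shrinking $U$, one fixed collection of first and second partial derivatives is a basis of $S_2(\theta)$ for all $\theta\in U$. Hence there are continuous coefficients $A_{\alpha\beta}$ such that
\begin{equation}\label{eq:system}
\partial^\alpha f_y(\theta)=\sum_{1\leq|\beta|\leq2}A_{\alpha\beta}(\theta)\,\partial^\beta f_y(\theta),\qquad|\alpha|=3,
\end{equation}
for each $\theta\in U$ and almost every $y$. Outside a single null set of $y$, this holds at all rational $\theta\in U$, and by continuity at all $\theta\in U$.

For any smooth solution $f$ of \eqref{eq:system}, the vector $(\partial^\beta f)_{1\leq|\beta|\leq2}\in\R^{k(k+3)/2}$ satisfies a homogeneous linear ordinary differential equation along each ray from the centre of $U$. If it vanishes at the centre, then $f$ is constant. The solutions modulo constants thus form a space of dimension at most $k(k+3)/2$, which contradicts the hypothesis on the rank.

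\emph{Step 2: the perturbation.}
Let $P$ be as in the theorem. By Step 1, some third partial derivative at $\theta^*$ lies outside the finite-dimensional subspace $S_2(\theta^*)$ of $L^1(P)$. The Hahn--Banach theorem gives a bounded $g$ such that $G(\theta)=\E_P[g(Y)\{f_Y(\theta)-f_Y(\theta^*)\}]$ satisfies
\begin{equation}\label{eq:G}
\partial G(\theta^*)=0,\qquad\partial^2G(\theta^*)=0,\qquad\partial^3G(\theta^*)\neq0.
\end{equation}
Scale $g$ so that $|g|\leq\varepsilon$, and put $z_t=1+t\,\E_Pg>1/2$. Then $h_{P^t}=(h_P+tG)/z_t$. As $\|g\|_\infty\to0$, the density $\dee P^t/\dee P$ tends to one uniformly in $y$ and $t$. So after a further scaling, Assumptions~\ref{a:mom} to~\ref{a:sep} hold for every $P^t$ with the same $\theta^*$, $B$ and $W$.

\emph{Step 3: the quadratic term.}
At $\theta^*$, the function $h_P+tG$ has a Hessian $H$ that does not depend on $t$, and its third and fourth derivatives are affine in $t$. By \eqref{eq:L} and \eqref{eq:cov},
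\[
q(t):=\frac{c_\phi(P^t)}{z_t}=\frac{L_{h_P+tG}J_\phi}{J_\phi(\theta^*)}=c_\phi(P)+\beta_\phi t+Nt^2
\]
for some number $\beta_\phi$. Here $N$ is $\rho_{13}^2/8+\rho_{23}^2/12$ computed from $H$ and $\partial^3G(\theta^*)$, so it does not depend on $\phi$. It is positive, because $\rho_{13}^2\geq0$ and $\rho_{23}^2$ is the squared norm of a nonzero tensor.

The polynomial $q$ has at most two zeros, which with Proposition~\ref{prop:exp} proves (a). Moreover $q(1)-2q(0)+q(-1)=2N$, so $|q(t)|\geq N/2$ for some $t\in\{-1,0,1\}$. For this $t$ we have $|c_\phi(P^t)|>N/4$, which proves (b) with $\kappa=N/4$. \pfend

\subsection{Proof of Corollary~\ref{cor:glm}}

Up to a term free of $\theta$, $f_{(x,y)}(\theta)=b(x^\top\theta)-y\,x^\top\theta$, where $b(s)=\log(1+e^s)$ or $b(s)=e^s$. The score has conditional mean zero given $X$. So \eqref{eq:G} holds for a bounded $g(X)$ provided that
\[
\E\{g(X)\,b''(X^\top\theta^*)X_iX_j\}=0\ \text{ for all }i,j,\qquad\E\{g(X)\,b'''(X^\top\theta^*)X_1^3\}\neq0.
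\]
By the Hahn--Banach theorem, such a $g$ exists unless $x_1^3\,(b'''/b'')(x^\top\theta^*)$ equals a quadratic form on the ball. By analyticity, that equality would hold on all of $\R^k$. The function is $O(\|x\|^3)$ at the origin, so the quadratic form would be zero. Since $\theta^*\neq0$, this would force $b'''\equiv0$, which is false. Steps 2 and 3 above now apply. \pfend

\subsection{Proof of Theorem~\ref{thm:eigen}}\label{app:eigen}

\begin{lemma}[{\citealp[Sections~4.3 and~4.4]{P95}}]\label{lem:positive}
Let $\cL$ be a second-order linear differential operator with smooth coefficients and positive definite principal part on a connected open set $\Omega\subseteq\R^k$. Let $\Lambda$ be the supremum of its principal Dirichlet eigenvalues over smooth bounded domains with closure in $\Omega$. For $\lambda\in\R$, the following are equivalent:
(i) $\lambda\geq\Lambda$;
(ii) $\cL u\leq\lambda u$ for some smooth $u>0$ on $\Omega$;
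(iii) $\cL u=\lambda u$ for some smooth $u>0$ on $\Omega$.
\end{lemma}

Every smooth $u>0$ on $\Theta$ is the Jacobian of a parameterization. To see this, write $\theta=(\theta_1,\theta')$. Since $\Theta$ is open and convex, a partition of unity gives a smooth function $\zeta$ with $(\zeta(\theta'),\theta')\in\Theta$ for all $\theta'$ in the projection of $\Theta$. The map
\[
\phi(\theta)=\Big(\int_{\zeta(\theta')}^{\theta_1}u(s,\theta')\,\dee s,\ \theta'\Big)
\]
is injective and has Jacobian $u$.

If $\lambda=\sup_\theta|\cL J_\phi/J_\phi|$ is finite, then (ii) holds, so $\lambda\geq\max\{\Lambda,0\}$. Conversely, if $\Lambda<\infty$, apply (iii) with $\lambda=\max\{\Lambda,0\}$ and take $J_\phi=u$. Then $c_\phi(P_\theta)=\lambda$ for all $\theta$. \pfend

\subsection{Proof of Corollary~\ref{cor:cauchy}}\label{app:cauchy}

All derivatives of $f_y$ are bounded, which gives Assumption~\ref{a:mom}. For $k=1$ and $\theta^*=0$, we have $\partial^rf_y(0)=-2(r-1)!\operatorname{Re}(y+\mathrm i)^{-r}$, and the residue theorem gives $\E(Y+\mathrm i)^{-r}=(2\mathrm i)^{-r}$. So the score has mean zero, $H=1/2$, $C=0$ and $Q=-3/4$. By translation invariance and independence of the coordinates, Assumption~\ref{a:hess} holds for every $k$ and $\theta^*$, and
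\[
\cL=\Delta+3k/8.
\]

For Assumption~\ref{a:sep} we use the covering argument of \citet{W49}. The variable $f_Y(\theta^*)-f_Y(\theta)$ has an integrable upper bound that is free of $\theta$. It has negative mean for $\theta\neq\theta^*$, and it tends to $-\infty$ as $\|\theta\|\to\infty$. By monotone convergence and compactness, $\Theta\setminus B$ is covered by finitely many sets, on each of which the variable is bounded above by an integrable $w_l(Y)$ with negative mean. By the $L^1$ law of large numbers, $W=\max_l\sum_{i\leq r}w_l(Y_i)$ has negative mean for large $r$. The remaining parts of Assumption~\ref{a:model} are immediate.

Let $v\geq0$ be the product of sines that vanishes on the boundary of the cube and satisfies $\Delta v=-(k\pi^2/\ell^2)v$. Its outward normal derivative is nonpositive, so Green's identity on the cube gives
\[
\int v\,\cL J_\phi\geq k\Big(\frac38-\frac{\pi^2}{\ell^2}\Big)\int vJ_\phi.
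\]
This proves the first claim. The second follows by letting $\ell\to\infty$ and noting that $\cL1=3k/8$. \pfend

\subsection{Proof of Theorem~\ref{thm:finite}}

Write $\psi_{ij},\psi_{ijl},\dots$ for the derivatives of $\psi$, and $\psi^{ij}$ for the entries of its inverse Hessian. The function $M=\log|\partial^2\psi|$ satisfies $\partial_lM=\psi^{ij}\psi_{ijl}$ and $\psi^{ij}\partial_{ij}M=\rho_4-\rho_{23}^2$. Substituting $J_\phi=e^{sM}$ in \eqref{eq:L} gives
\begin{equation}\label{eq:cs}
c_\phi(P_\theta)=\frac s2(\rho_4-\rho_{23}^2)+\frac{s^2-s}2\rho_{13}^2+\frac{\rho_{13}^2}8+\frac{\rho_{23}^2}{12}-\frac{\rho_4}8.
\end{equation}
This is real-analytic on $\R^k$, so it suffices to show that it is not identically zero.

The contractions are invariant under invertible affine transformations of $T$. We may therefore assume that a facet of the convex hull of the values of $T$ lies in $\{T_k=0\}$, that $T_k\geq0$, and that the least positive value of $T_k$ is $1$. Fix $\theta'=(\theta_1,\dots,\theta_{k-1})$ and let $\epsilon=e^{\theta_k}\to0$. Then
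\[
\psi(\theta)=\psi_0(\theta')+\epsilon A(\theta')+o(\epsilon),
\]
where $A>0$, the Hessian of $\psi_0$ is positive definite, and every derivative of the remainder is also $o(\epsilon)$.

Consequently all derivatives of $\psi$ are $O(1)$, those containing the index $k$ are $O(\epsilon)$, and those containing only the index $k$ are asymptotic to $\epsilon A$. Block inversion shows that $\psi^{kk}\sim1/(\epsilon A)$ and that all other $\psi^{ij}$ are $O(1)$.

Now consider a term of one of the three contractions. If it has exactly one factor $\psi^{kk}$, then some third or fourth derivative in it contains the index $k$. If a term of $\rho_{13}^2$ or $\rho_{23}^2$ has exactly two such factors, then both third derivatives contain the index $k$. So every term is $O(1)$ except the one with all indices equal to $k$, and each contraction is asymptotic to $1/(\epsilon A)$. By \eqref{eq:cs}, $\epsilon A\,c_\phi(P_\theta)\to B_2(s)/2\neq0$. \pfend

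\section{Proofs for the Faster Rates}

\subsection{A Sum of Squares}

Let $\psi$ be any smooth function with positive definite Hessian on a connected open set $\Omega\subseteq\R^k$. Let $b_x(x')=\psi(x')-\psi(x)-\partial\psi(x)^\top(x'-x)$ be its Bregman divergence, and put $c(x)=c(b_x)$. Since $\partial_i\psi^{ij}=-\psi^{il}\psi_{ilm}\psi^{mj}$, equation \eqref{eq:L} gives
\begin{equation}\label{eq:div}
\cL^\psi u(x):=L_{b_x}u=\tfrac12\partial_i(\psi^{ij}\partial_ju)+cu.
\end{equation}
For an exponential family, $h_\theta=b_\theta$ and so $\cL=\cL^\psi$. The next proof uses the vector field method familiar from Hardy inequalities, with a triangular frame in the spirit of \citet{Kn57}.

\begin{lemma}\label{lem:squares}
The equation $\cL^\psi u=0$ has a smooth positive solution on $\Omega$.
\end{lemma}

\begin{proof}
At each point, apply the Gram--Schmidt process to the standard basis, in the inner product $\partial^2\psi$. This gives smooth vector fields $e_1,\dots,e_k$. In this proof all sums are explicit, $\partial_{e_i}$ is the ordinary directional derivative, and
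\[
C_{ijl}=\partial^3\psi(e_i,e_j,e_l),\qquad Q_{ijlm}=\partial^4\psi(e_i,e_j,e_l,e_m).
\]
Thus $\rho_{13}^2=\sum_{i,j,l}C_{iil}C_{jjl}$, $\rho_{23}^2=\sum_{i,j,l}C_{ijl}^2$ and $\rho_4=\sum_{i,j}Q_{iijj}$. Let $\sigma_{ij}$ equal $1$, $1/2$ or $0$ according as $i>j$, $i=j$ or $i<j$.

The span of $e_1,\dots,e_i$ does not depend on the point, so it contains $\partial_{e_l}e_i$. Differentiating $\partial^2\psi(e_i,e_j)=\delta_{ij}$ along $e_l$ then gives
\begin{equation}\label{eq:frame}
\partial_{e_l}e_i=-\sum_j\sigma_{ij}C_{ijl}\,e_j.
\end{equation}
Put $\nu_i=\frac12\sum_j\sigma_{ij}C_{ijj}$ and $X=\sum_i\nu_ie_i$. Taking the trace in \eqref{eq:frame} shows that the Euclidean divergence of $e_i$ is $-2\nu_i$. Hence
\[
\dv X+\sum_i\nu_i^2=\sum_i\partial_{e_i}\nu_i-\sum_l\nu_l^2.
\]
By \eqref{eq:frame} again,
\[
\partial_{e_i}C_{ijj}=Q_{iijj}-\sum_l\sigma_{il}C_{iil}C_{jjl}-2\sum_l\sigma_{jl}C_{ijl}^2.
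\]
Substitute this, use $\sigma_{ij}+\sigma_{ji}=1$, and symmetrize the coefficient of $C_{iil}C_{jjl}$ in $i$ and $j$. The result is
\[
\dv X+\sum_i\nu_i^2=\frac{\rho_4}4-\frac14\sum_{i,j,l}(\sigma_{ij}\sigma_{il}+\sigma_{ji}\sigma_{jl}+\sigma_{li}\sigma_{lj})\,C_{iil}C_{jjl}-\sum_{i,j,l}\sigma_{ij}\sigma_{jl}\,C_{ijl}^2.
\]
The expression in parentheses equals $1$ unless $i=j=l$, when it equals $3/4$. The average of $\sigma_{ij}\sigma_{jl}$ over the six permutations of $(i,j,l)$ equals $1/6$ unless $i=j=l$, when it equals $1/4$. Therefore
\[
\dv X+\sum_i\nu_i^2=\frac{\rho_4}4-\frac{\rho_{13}^2}4-\frac{\rho_{23}^2}6+\Big(\frac1{16}-\frac1{12}\Big)\sum_iC_{iii}^2=-2c-\frac1{48}\sum_iC_{iii}^2.
\]
Let $D$ be a smooth bounded domain with closure in $\Omega$, and let $v$ be smooth on $\overline D$ and zero on $\partial D$. Integration by parts gives $\int_Dv^2\dv X=-2\int_D\sum_i\nu_iv\,\partial_{e_i}v$. With \eqref{eq:div}, this yields
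\[
-2\int_Dv\,\cL^\psi v=\int_D\Big\{\sum_i(\partial_{e_i}v)^2-2cv^2\Big\}=\int_D\sum_i\Big\{(\partial_{e_i}v-\nu_iv)^2+\frac{C_{iii}^2v^2}{48}\Big\}\geq0.
\]
Taking $v$ to be the principal eigenfunction shows that $\Lambda_D\leq0$. Now apply Lemma~\ref{lem:positive} with $\lambda=0$.
\end{proof}

The following identity will reduce every model of rank $k+1$ to this case.

\begin{lemma}\label{lem:weight}
Let $h$ have a nondegenerate minimum at $x$ with $h(x)=0$, and let $w$ be smooth and positive near $x$. Then $L_{wh}(w^{k/2+1}u)=w(x)^{k/2}L_hu$ for every smooth $u$.
\end{lemma}

\begin{proof}
By \eqref{eq:cov} and the Morse lemma, we may assume that $x=0$, $w(0)=1$ and $h(z)=\|z\|^2/2$. Let $s=k/2+1$ and $U=w^su$, and let subscripts denote homogeneous Taylor terms. Then
\[
U_1=u_1+su_0w_1,\qquad U_2=u_2+su_1w_1+u_0\{sw_2+\tfrac12s(s-1)w_1^2\}.
\]
Evaluate these polynomials at $Z\sim N(0,I_k)$. The coefficient of $n^{-1}$ in Lemma~\ref{lem:laplace} is
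\[
L_{wh}U=\E\big[U_2-\tfrac12U_1w_1\|Z\|^2+u_0\{\tfrac18w_1^2\|Z\|^4-\tfrac12w_2\|Z\|^2\}\big].
\]
For a quadratic form $q$, we have $\E\{q\|Z\|^2\}=2s\,\E q$ and $\E\{q\|Z\|^4\}=4s(s+1)\,\E q$. So the terms in $u_1w_1$ and in $u_0w_2$ cancel, and $u_0\E w_1^2$ has coefficient $s(s-1)/2-s^2+s(s+1)/2=0$. What remains is $\E u_2=L_hu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}\label{app:fastproof}

Discard the null set in the definition of rank, and let $V$ be the span of the remaining $f_y$, modulo constants. When $V$ is finite-dimensional it contains each $h_\theta$, which is an average of its elements. By Assumption~\ref{a:model}, the linear map $h\mapsto\partial h(\theta)$ sends $V$ onto $\R^k$. Its kernel contains $h_\theta\neq0$. So the rank of any model is at least $k+1$, and under our hypothesis the kernel is spanned by $h_\theta$.

It follows that, for large $n$, $h_n$ is a positive multiple of $h_{\bar\theta_n}$ plus a constant. If $\cL J_\phi=0$ on $\Theta$, then \eqref{eq:cov} gives $L_{h_n}J_\phi=0$, and Proposition~\ref{prop:exp} gives $R_n^\phi=O(n^{-2})$. By Appendix~\ref{app:eigen}, such a $\phi$ exists if $\Lambda\leq0$. For exponential families, Lemmas~\ref{lem:squares} and~\ref{lem:positive} now finish the proof.

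In general, fix a smooth bounded domain $D$ with closure in $\Theta$ and a point $\theta_0\in\Theta\setminus\overline D$. Let $\Theta_1$ be the connected component of $\Theta\setminus\{\theta_0\}$ that contains $\overline D$. Put $w=h_{\theta_0}$, which is positive on $\Theta_1$. Complete $w$ to a basis of $V$ with functions $\xi=(\xi_1,\dots,\xi_k)$ that vanish at $\theta_0$. On $\Theta_1$, define
\[
x=\xi/w,\qquad z=1/w.
\]
For $\theta\in\Theta_1$, the number $\alpha_\theta=h_\theta(\theta_0)$ is positive, so we can write $h_\theta=\alpha_\theta(1-\beta_\theta^\top\xi-\gamma_\theta w)$. Equivalently,
\begin{equation}\label{eq:proj}
\frac{h_\theta}{\alpha_\theta w}=z-\beta_\theta^\top x-\gamma_\theta.
\end{equation}
The left side has a nondegenerate minimum of value zero at $\theta$ and is positive elsewhere on $\Theta_1$.

The map $x$ is a local diffeomorphism. Indeed, suppose that its derivative at $\theta$ in a direction $v$ vanishes. By \eqref{eq:proj}, so does that of $z$, and hence so do those of $w$ and $\xi$. Assumption~\ref{a:model} then forces $v=0$. The map $x$ is also injective. If $x(\theta)=x(\theta')$ with $\theta\neq\theta'$, then \eqref{eq:proj} gives $z(\theta')>z(\theta)$, and exchanging the two points gives the opposite inequality.

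We can therefore write $z=\psi\circ x$ with $\psi$ smooth on $\Omega=x(\Theta_1)$. By \eqref{eq:proj}, $\psi$ has positive definite Hessian and
\[
h_\theta=\alpha_\theta\,w\cdot(b_{x(\theta)}\circ x).
\]
Let $\widetilde u>0$ solve $\cL^\psi\widetilde u=0$, as in Lemma~\ref{lem:squares}. By \eqref{eq:cov} and Lemma~\ref{lem:weight}, the positive function $u=w^{k/2+1}\,|\det\partial x|\,(\widetilde u\circ x)$ satisfies $\cL u=0$ on $\Theta_1$. Lemma~\ref{lem:positive}, applied on $\Theta_1$, gives $\Lambda_D\leq0$. Since $D$ was arbitrary, $\Lambda\leq0$. \pfend

\subsection{Proof of Proposition~\ref{prop:prior}}

Let $H=\partial^2h_P(\theta^*)$. Choose a smooth compactly supported $\chi$ that equals $\{(\theta-\theta^*)^\top H(\theta-\theta^*)\}^2$ near $\theta^*$. Given any prior $\pi$, let $\pi_\pm\propto\pi e^{\pm\chi}$. Up to a constant, this replaces $F_n$ in \eqref{eq:two} by $F_n\mp n^{-1}\chi\circ\phi^{-1}$. So \eqref{eq:pert} gives
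\[
n^2(R^\phi_{n,+}-R^\phi_{n,-})=-2\,\dot c(F_n;\chi\circ\phi^{-1})+O(n^{-1}).
\]
The derivatives of $\chi$ of order at most three vanish at $\theta^*$. Its fourth derivative there consequently transforms as a tensor, as does $H$. The right side thus converges to $\frac14H^{ij}H^{lm}\partial_{ijlm}\chi(\theta^*)=\frac14\Delta^2\|z\|^4=2k(k+2)$. \pfend

\subsection{Proof of Proposition~\ref{prop:examples}}

It suffices to check that $\cL u=0$, where $u$ is the Jacobian with respect to the canonical parameter. If $p=\partial\psi(\theta)$ is the mean parameter, then \eqref{eq:div} becomes
\[
\cL u=\tfrac12\psi_{ij}\,\partial_{p_i}\partial_{p_j}u+cu.
\]

For the multinomial model, $\psi_{ij}=p_i\delta_{ij}-p_ip_j$. Stirling's series applied to $\int e^{n\{p^\top\theta-\psi(\theta)\}}\dee\theta=\prod_{j\leq m}\Gamma(np_j)/\Gamma(n)$ gives $c=(\sum_{j\leq m}p_j^{-1}-1)/12$. Take $u=(p_1\cdots p_m)^aF(p_1)$. Since $a(a-1)=-1/6$, the terms in $\sum_jp_j^{-1}$ cancel, leaving
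\[
\frac{2\cL u}{(p_1\cdots p_m)^a}=p_1(1-p_1)F''+2a(1-mp_1)F'-\{ma(ma-1)+\tfrac16\}F.
\]
The numbers $(m-1)a$ and $(m+1)a-1$ have sum $2ma-1$ and product $ma(ma-1)+1/6$. So the right side is the hypergeometric operator with the parameters stated in (b). These parameters are positive, so the hypergeometric series is at least $1$ on $(0,1)$. This proves (b). Part (a) is the case $m=2$, in which $u=p(1-p)\phi'(p)$.

For the Poisson model with mean $\lambda=\omega\tau$, we have $\cL u=\lambda u''/2+u/(12\lambda)$. This vanishes for $u=\lambda^a$, which proves (c). For the Gamma random effect, put $S=\sum_iY_i$ and $x=S+1-a$. The mode in \eqref{eq:LA} is $x/(n\tau+1)$. By the shifted Stirling series \citep[Eq.~5.11.8]{NIST},
\begin{equation}\label{eq:pois}
1+R_n^\phi=\frac{\Gamma(x+a)}{\sqrt{2\pi}\,x^{x+a-1/2}e^{-x}}=\exp\Big\{\frac{B_2(a)}{2x}-\frac{B_3(a)}{6x^2}+O(x^{-3})\Big\},
\end{equation}
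where $B_3(a)=a(a-1)(a-1/2)$. For $a=a_\pm$ we have $B_2(a)=0$ and $-B_3(a)/6=\pm1/(72\sqrt3)$. Finally, $x/n\to\lambda^*$ almost surely. \pfend

\subsection{Proof of Theorem~\ref{thm:coin}}

On the open set where $c_\phi(P_p)\neq0$, the claim follows from Proposition~\ref{prop:exp}. It therefore suffices to prove it at all but isolated points of any open interval $I$ on which $c_\phi(P_p)=0$. Put $j=|\phi'|$ and $u=p(1-p)j$. By the preceding proof, $u$ satisfies on $I$ the equation
\begin{equation}\label{eq:ode}
6p^2(1-p)^2u''+\{1-p(1-p)\}u=0.
\end{equation}

Consider a deterministic integral $\int e^{-nh}$ and a parameterization with Jacobian $j$. By \eqref{eq:LA}, the Laplace approximation is $\sqrt{2\pi}\,e^{-nh}\{nh''+(\log j)''\}^{-1/2}$, evaluated at the root of $nh'+(\log j)'=0$. By Lemma~\ref{lem:laplace}, the coefficient $\mathcal A(h,j)$ of $n^{-2}$ in its relative error is a universal polynomial in $1/h''$, the derivatives of $h$, and the ratios $j^{(r)}/j$, all evaluated at the minimizer of $h$. This coefficient is unchanged by rescaling $j$ or the variable of integration, and $\mathcal A(h/\gamma,j)=\gamma^2\mathcal A(h,j)$.

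Put $A(p)=\mathcal A(h_p,j)$. Up to a constant, $h_n=h_{\overline Y_n}$. So for $p^*\in I$ the term of order $n^{-1}$ vanishes once $\overline Y_n\in I$, and \eqref{eq:two} and \eqref{eq:pert} give $n^2R_n^\phi\to A(p^*)$ almost surely. It remains to show that the zeros of $A$ in $I$ are isolated.

Extend $u|_I$ to a nonzero analytic solution of \eqref{eq:ode} on $(0,1)$, and extend $j$ and $A$ by the same formulas. Then $A$ is a ratio of real-analytic functions on $(0,1)$. Equation \eqref{eq:ode} has a regular singular point at $0$, with exponents $a_-$ and $a_+$ whose difference is not an integer. So $u$ is a linear combination of $p^{a_-}$ and $p^{a_+}$, each multiplied by a function that is analytic and nonzero at $0$. Hence, for some $a\in\{a_-,a_+\}$, as $p\downarrow0$,
\[
\frac{j(p\lambda)}{j(p)}\to\lambda^{a-1},\qquad\frac{h_p(p\lambda)}{p}\to\lambda-1-\log\lambda,
\]
together with all derivatives near $\lambda=1$. For this limiting pair, the ratio of the integral to its Laplace approximation is \eqref{eq:pois} with $S=n$. Therefore
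\[
p^2A(p)\longrightarrow\mathcal A(\lambda-1-\log\lambda,\ \lambda^{a-1})=\pm\frac1{72\sqrt3}\neq0.
\]
So $A$ is not identically zero, and its zeros in $I$ are isolated. \pfend

\end{document}
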